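# Consistency and Asymptotic Normality of Trimmed Principal Component Subspaces in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed principal component subspace is the $d$-dimensional affine subspace that fits the data best once the worst fitted proportion $\alpha$ of them is discarded. It is known to be consistent for absolutely continuous distributions on $\mathbb R^p$ with a unique population solution. We prove that, for every distribution on a separable Hilbert space, solutions exist and the sample solutions approach the set of population solutions almost surely, in norm.

We then prove root-$n$ asymptotic normality in Hilbert–Schmidt norm. This requires a unique and nondegenerate solution, regularity near the boundary of the optimal strip, and a tail condition on leverage points. We verify these conditions at unimodal elliptical distributions with an eigenvalue gap (Gaussian scale mixtures in infinite dimension). No moment is needed when the codimension $q$ of the subspace is at least two, and a first moment suffices when $q=1$. At these distributions, the simple leading eigenvalues of the trimmed covariance and their eigenvectors are also asymptotically normal, provided that $q\ge4$ or a moment of order $4-q$ exists.

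*Keywords:* Asymptotic normality, Consistency, Elliptical distributions, Functional data, Principal components, Trimming

*MSC:* 62F35, 62H25, 62R10

## 1. Introduction

Principal Component Analysis (PCA) replaces a cloud of vectors or curves by its projection on a low-dimensional affine subspace. Since this subspace is chosen by least squares, a few atypical observations can determine it, and its large sample theory relies on moment conditions.

Several robust versions of PCA have been studied. Croux and Haesbroeck (2000) diagonalize a robust scatter matrix. Li and Chen (1985) maximize a robust scale of the projected data; Cui, He and Ng (2003) derive limit distributions for this approach, and Bali et al. (2011) prove its consistency for functional data. Boente and Salibián-Barrera (2015) minimize robust scales of the coordinates of the residuals.

This paper deals with the estimator based on impartial trimming (Rousseeuw, 1984; Gordaliza, 1991). Given observations $X_1,\dots,X_n$ and $0<\alpha<1$, it solves

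$$\min_{\mathcal I\subset\{1,\dots,n\},\ \#\mathcal I=n-\lfloor n\alpha\rfloor}\ \min_{h}\ \frac1{\#\mathcal I}\sum_{i\in\mathcal I}\|X_i-\Pr\nolimits_h(X_i)\|^2, \tag{1}$$

where $h$ runs over the $d$-dimensional affine subspaces and $\Pr_h$ is the orthogonal projection. Algorithms are given by Maronna (2005) and by Cevallos-Valdiviezo and Van Aelst (2019).

The theory of (1) is due to Croux, García-Escudero, Gordaliza, Ruwet and San Martín (2017), whose results we quote with the numbering of their preprint. Working in $\mathbb R^p$, they prove existence, and their Theorem 3 gives strong consistency for absolutely continuous distributions with a unique solution. They also compute asymptotic variances from influence functions, under a differentiability hypothesis that they leave unverified. Maurer et al. (2021) give dimension-free bounds for the trimmed criterion when the distribution has compact support. Central limit theorems are available for related finite-dimensional problems, such as trimmed $k$-means (García-Escudero, Gordaliza and Matrán, 1999) and the Minimum Covariance Determinant (Cator and Lopuhaä, 2012); see also Zuo (2022) on trimmed regression with square integrable regressors. We know of no rate of convergence or limit law proved for the subspace in (1).

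We improve the consistency theorem of Croux et al. (2017) in two ways. First, we remove its hypotheses. Theorem 2 holds for every distribution, in finite or infinite dimension, with the set of solutions as the limit when there are several. Second, Theorem 3 gives the rate and the limit law under explicit regularity conditions, again in any dimension and without symmetry assumptions. At unimodal elliptical distributions with an eigenvalue gap, each dimension orthogonal to the subspace lowers by one the number of moments required. For example, the trimmed principal line of a trivariate Cauchy distribution with a simple largest eigenvalue is root-$n$ asymptotically normal, although its influence function is unbounded.

Section 2 rewrites the problem as a min–max problem with a bounded loss. Section 3 treats existence and consistency, and Section 4 asymptotic normality. Section 5 specializes to elliptical distributions, and Section 6 deals with eigenvalues and eigenvectors. Section 7 concludes. Proofs are collected in the Appendix.

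## 2. Notation and preliminary results

Let $\mathbb H$ be a real separable Hilbert space of dimension $p\le\infty$. Fix an integer $1\le d<p$, put $q=p-d$, and fix $\alpha\in(0,1)$. Let $X$ have distribution $P$ on $\mathbb H$. We write $Pf=\int f\,dP$, and $I_S$ for the indicator of $S$.

Let $\mathcal A_d$ be the set of $d$-dimensional affine subspaces. For $h\in\mathcal A_d$, let $o_h=\Pr_h(0)$, let $\Pi_h$ be the orthogonal projector on the direction space of $h$, and let $D_h(x)=\|x-\Pr_h(x)\|^2$. We use the metric

$$\operatorname{dist}(h,h')=\|o_h-o_{h'}\|+\|\Pi_h-\Pi_{h'}\|_{HS},$$

where $HS$ stands for the Hilbert–Schmidt norm. A *trimming function* is a measurable $\tau:\mathbb H\to[0,1]$ with $P\tau=1-\alpha$.

PROBLEM STATEMENT: Minimize over $h\in\mathcal A_d$ the quantity

$$Q(h)=\inf_\tau P(\tau D_h). \tag{2}$$

The set of minimizers is denoted by $\mathcal S_\alpha(P)$, and $V_\alpha(P)=\inf Q/(1-\alpha)$ is the *trimmed variation*. Problem (1) corresponds to the empirical measure and the level $\lfloor n\alpha\rfloor/n$.

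The first lemma is the familiar variational formula for a tail mean (Rockafellar and Uryasev, 2000). We call $t$ a *quantile* of $D$ if $P(D<t)\le1-\alpha\le P(D\le t)$.

**Lemma 1.** *For every measurable $D:\mathbb H\to[0,\infty)$,*

$$\min_\tau P(\tau D)=\max_{t\ge0}\{(1-\alpha)t-P(t-D)_+\}.$$

*The maximizers are the quantiles of $D$. For any such $t$, the minimizers are the trimming functions with $I_{\{D<t\}}\le\tau\le I_{\{D\le t\}}$, $P$-a.e.*

Thus $Q(h)=\max_tM(h,t)$, where

$$M(h,t)=(1-\alpha)t-P(t-D_h)_+ .$$

The indicator of a strip is discontinuous, which is why absolute continuity was assumed in earlier work. The integrand of $M$, in contrast, is bounded and Lipschitz.

**Lemma 2.** *Let $P_n\to P$ weakly and $\alpha_n\to\alpha$. Define $Q_n$ and $M_n$ from $(P_n,\alpha_n)$.*

(a) *For every $T<\infty$, $M_n\to M$ uniformly on $\mathcal A_d\times[0,T]$.*

(b) *There are $\varepsilon,r>0$ such that, for all large $n$ and all $h$, both $Q(h)$ and $Q_n(h)$ are at least $\varepsilon(\|o_h\|-r)_+^2$.*

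(c) *For every $K<\infty$, $Q_n\to Q$ uniformly on $\{h:\|o_h\|\le K\}$.*

## 3. Existence and consistency

In infinite dimension, bounded subsets of $\mathcal A_d$ need not be relatively compact. We use weak compactness instead, as Cuesta-Albertos and Matrán (1988) and Cuesta-Albertos and Fraiman (2007) do for $k$-means and trimmed $k$-means. A weak limit of subspaces may lose dimensions. The next result rests on the fact that lost dimensions play no role in the fit.

**Proposition 1.** *The set $\mathcal S_\alpha(P)$ is not empty. If $Q(h_n)\to\inf Q$, then $\operatorname{dist}(h_n,\mathcal S_\alpha(P))\to0$.*

**Theorem 1 (Continuity).** *Let $P_n\to P$ weakly, $\alpha_n\to\alpha$ and $h_n\in\mathcal S_{\alpha_n}(P_n)$. Then $\operatorname{dist}(h_n,\mathcal S_\alpha(P))\to0$ and $V_{\alpha_n}(P_n)\to V_\alpha(P)$.*

From now on, $X_1,X_2,\dots$ are independent with distribution $P$, the empirical measure is $P_n$, and $\alpha_n=\lfloor n\alpha\rfloor/n$. We write $\hat h_n$ for any measurable choice of solution of (1), and $\hat V_n$ for the minimum value.

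**Theorem 2 (Consistency).** *For every distribution $P$ on $\mathbb H$, almost surely,*

$$\operatorname{dist}(\hat h_n,\mathcal S_\alpha(P))\to0\qquad\text{and}\qquad \hat V_n\to V_\alpha(P).$$

*In particular, $\hat h_n\to h_0$ almost surely whenever $h_0$ is the only solution.*

Theorem 3 of Croux et al. (2017) is the special case where $p<\infty$, $P$ is absolutely continuous and the solution is unique.

## 4. Asymptotic normality

We begin with identifiability.

**(C1)** Problem (2) has a unique solution $h_0$.

Place the origin on $h_0$ and write $x=(u,y)$ and $X=(U,Y)$, with $u\in h_0\cong\mathbb R^d$ and $y\in h_0^\perp$. Put $\tilde u=(1,u)$. Every subspace close to $h_0$ is a graph

$$h_\theta=\{(u,\theta\tilde u):u\in\mathbb R^d\},\qquad \theta\tilde u=a+Bu,$$

with $\theta=(a,B)$ in the Hilbert space $\Theta=(h_0^\perp)^{d+1}$. Convergence to $h_0$ is equivalent to $\theta\to0$. By Theorem 2, $\hat h_n=h_{\hat\theta_n}$ eventually, and $\hat\theta_n=(\hat a_n,\hat B_n)\to0$. Define

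$$\xi(x)=(y,u_1y,\dots,u_dy)\in\Theta,\qquad\text{so that}\qquad\langle\theta,\xi(x)\rangle=\langle y,\theta\tilde u\rangle .$$

Let $t_0$ be a quantile of $\|Y\|^2$, and let $S=\{\|y\|^2<t_0\}$ be the optimal strip. The next condition replaces continuity of the density at the boundary of $S$.

**(C2)** For some $\eta\in(0,t_0)$, the restriction of $P$ to the shell $N=\{|\|y\|^2-t_0|<\eta\}$ equals $\int_{t_0-\eta}^{t_0+\eta}\omega_s\,ds$, where the $\omega_s$ form a measurable family of finite measures carried by $\{\|y\|^2=s\}$. As $s\to t_0$, $\omega_s$ converges weakly to $\omega:=\omega_{t_0}\ne0$. The function $\Omega(r)=\sup_s\omega_s(\|\tilde u\|>r)$ satisfies $\int_0^\infty r\,\Omega(r)\,dr<\infty$.

In $\mathbb R^p$, (C2) holds if $P$ has a continuous density $f$ that does not vanish identically on the boundary of $S$, and $f(u,y)\le\bar f(u)$ on $N$ with $\int\|\tilde u\|^2\bar f(u)\,du<\infty$. In general, (C2) implies that $\|Y\|^2$ has a density near $t_0$ that is continuous at $t_0$, with value $|\omega|:=\omega(\mathbb H)>0$. Hence $t_0$ is the only quantile, and $P(S)=1-\alpha$.

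The third condition concerns leverage points, which lie much farther along $h_0$ than away from it.

**(C3)** $E[\|U\|^2I_S(X)]<\infty$, and $r^2P\big(\|U\|>r(1+\|Y\|)\big)\to0$ as $r\to\infty$.

A sufficient condition is $E[\|U\|^2/(1+\|Y\|^2)]<\infty$.

Finally, put $\bar\xi=|\omega|^{-1}\int\xi\,d\omega$, and define a bounded self-adjoint operator $A$ on $\Theta$ by

$$\langle\theta,A\theta\rangle=P\big[(\|\theta\tilde u\|^2-\|B^*y\|^2)I_S\big]-2\int\langle\theta,\xi-\bar\xi\rangle^2d\omega . \tag{3}$$

The last term accounts for the points that cross the boundary when the strip moves.

**(C4)** $\langle\theta,A\theta\rangle>0$ for all $\theta\ne0$.

We follow the method of quadratic approximation (Pollard, 1982), applied here at a saddle point. The remainder is controlled without entropy bounds, so the dimension plays no role.

**Lemma 3.** *Assume (C1)–(C3), and let $\varepsilon_n\to0$. Uniformly in $\|\theta\|^2+\Delta^2\le\varepsilon_n^2$,*

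$$\begin{aligned}M_n(h_\theta,t_0+\Delta)-M_n(h_0,t_0)={}&\{1-\alpha-P_n(S)\}\Delta-2\langle\theta,P_n(\xi I_S)\rangle\\&+P\big[(\|\theta\tilde u\|^2-\|B^*y\|^2)I_S\big]-\tfrac12\int(\Delta+2\langle\theta,\xi\rangle)^2d\omega\\&+o_P(1)\,(\|\theta\|^2+\Delta^2+n^{-1}).\end{aligned}$$

**Theorem 3 (Asymptotic normality).** *Assume (C1)–(C4). Then $A$ has a bounded inverse, the function*

$$\psi=\xi I_S-\bar\xi\,\{I_S-(1-\alpha)\}$$

*is centered and square integrable, and*

$$\|\hat\theta_n-A^{-1}P_n\psi\|=o_P(n^{-1/2}),\qquad \hat V_n-V_\alpha(P)=-\frac{(P_n-P)(t_0-\|y\|^2)_+}{1-\alpha}+O_P(n^{-1}). \tag{4}$$

*Hence $\sqrt n\,\hat\theta_n$ converges in distribution in $\Theta$ to a centered Gaussian element with covariance operator $A^{-1}P(\psi\otimes\psi)A^{-1}$.*

If $B$ is extended by zero on $h_0^\perp$, then $\Pi_{h_\theta}-\Pi_{h_0}=B+B^*+O(\|B\|^2)$. So $\sqrt n(\Pi_{\hat h_n}-\Pi_{h_0})$ also has a Gaussian limit, in Hilbert–Schmidt norm.

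## 5. Uniqueness and asymptotic normality for elliptical distributions

Let $(v_k)$ be an orthonormal basis of $\mathbb H$. We consider the following model.

**(E)** $X=\mu+\sum_k\sqrt{\lambda_k}\,Z_kv_k$, where $\lambda_1\ge\lambda_2\ge\dots>0$, $\sum_k\lambda_k<\infty$ and $\lambda_d>\lambda_{d+1}$.

- If $p<\infty$, then $Z$ has a density $g(\|z\|^2)$, with $g$ nonincreasing on $(0,\infty)$.
- If $p=\infty$, then $Z_k=WG_k$, where the $G_k$ are independent standard normal variables and $W>0$ is an arbitrary variable independent of them.

Elliptical distributions with a scatter operator of infinite rank are Gaussian scale mixtures (Boente, Salibián-Barrera and Tyler, 2014), which explains the second case.

**Lemma 4 (Uniqueness).** *Under (E), the only solution of (2) is $h_0=\mu+\operatorname{span}(v_1,\dots,v_d)$.*

For $p<\infty$ and strictly decreasing $g$, this is Theorem 4 of Croux et al. (2017). Our proof combines a stochastic comparison, as in Boente et al. (2014), with the one-dimensional case of Anderson's (1955) inequality.

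We take $\mu=0$ from here on and write $x_k=\langle x,v_k\rangle$. A distant observation rarely falls in the strip, and the next lemma quantifies this.

**Lemma 5.** *Assume (E), and let $k\in\{2,4\}$.*

(a) *Suppose that $q\ge k$, or that $q<k$ and $E\|X\|^{k-q}<\infty$. Then (C2) and (C3) hold, $\omega$ is invariant under sign changes of the coordinates, and*

$$P(\|\tilde u\|^kI_S)+\sup_s\int\|\tilde u\|^kd\omega_s<\infty .$$

(b) *If $q=1$ and $E\|X\|=\infty$, then $P(x_i^2x_p^2I_S)=\infty$ for every $i\le d$.*

Put $\kappa_j=E[Z_j^2I_S(X)]$ and, for $j>d$, $J_j=1-\alpha-2\int x_j^2\,d\omega$. For $i\le d<j$, let $\hat a_j=\langle\hat a_n,v_j\rangle$ and $\hat B_{ji}=\langle\hat B_nv_i,v_j\rangle$.

**Theorem 4 (Elliptical distributions).** *Assume (E).*

(a) *Suppose that $q\ge2$, or that $q=1$ and $E\|X\|<\infty$. Then (C1)–(C4) hold and $J_j>0$. Up to a remainder that is $o_P(n^{-1/2})$ in the norm of $\Theta$,*

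$$\hat a_j=\frac{P_n(x_jI_S)}{J_j},\qquad \hat B_{ji}=\frac{P_n(x_ix_jI_S)}{\kappa_j(\lambda_i-\lambda_j)} . \tag{5}$$

*The Gaussian limit of $\sqrt n\,\hat\theta_n$ has independent coordinates, with respective variances*

$$\frac{\lambda_j\kappa_j}{J_j^2}\qquad\text{and}\qquad\frac{\lambda_i\lambda_j\,E[Z_i^2Z_j^2I_S(X)]}{\kappa_j^2(\lambda_i-\lambda_j)^2}.$$

(b) *If $q=1$ and $E\|X\|=\infty$, then $\hat B_n$ cannot both be $O_P(n^{-1/2})$ and satisfy the expansion in (5).*

## 6. Asymptotic variances of eigenvalues and eigenvectors

Let $C_n$ be the covariance operator of the subsample retained in (1), with divisor $n-\lfloor n\alpha\rfloor$. Let $\hat\Lambda_i$ be its $i$th largest eigenvalue, and $\hat v_i$ an associated unit eigenvector with $\langle\hat v_i,v_i\rangle\ge0$. Put

$$\Lambda_i=\frac{\lambda_i\kappa_i}{1-\alpha},\qquad b_i=\frac1{|\omega|}\int x_i^2\,d\omega .$$

**Theorem 5 (Eigenvalues and eigenvectors).** *Assume (E). Suppose that $q\ge4$, or that $q<4$ and $E\|X\|^{4-q}<\infty$. If $i\le d$ and $\lambda_i$ is a simple eigenvalue, then*

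$$\hat\Lambda_i-\Lambda_i=\frac{(P_n-P)[(x_i^2-b_i)I_S]}{1-\alpha}+o_P(n^{-1/2}),$$

$$\hat v_i-v_i=\sum_{j\ne i}\frac{P_n(x_ix_jI_S)}{\kappa_j(\lambda_i-\lambda_j)}\,v_j+o_P(n^{-1/2}).$$

*Moreover, $\sqrt n(\hat\Lambda_i-\Lambda_i,\hat v_i-v_i)$ has a centered Gaussian limit in $\mathbb R\times\mathbb H$.*

At a normal distribution, $b_i=\Lambda_i=\lambda_i$ and $E[Z_i^2Z_j^2I_S(X)]=\kappa_j$ for $j\neq i$. The limit variance of the eigenvalue and the limit covariance of the eigenvector are then

$$\frac{2\lambda_i^2}{1-\alpha}\qquad\text{and}\qquad\sum_{j\ne i}\frac{\lambda_i\lambda_j}{\kappa_j(\lambda_i-\lambda_j)^2}\,v_j\otimes v_j .$$

These are formulas (11) and (14) of Croux et al. (2017). They therefore hold without the differentiability hypothesis made there, and also for $p=\infty$.

## 7. Conclusions

Trimmed PCA is consistent for its set of population solutions at every distribution on a separable Hilbert space, so discrete and functional data need no separate treatment. Under (C1)–(C4) it is also root-$n$ asymptotically normal, and the tails matter only through leverage points. In model (E), no moment is needed for the subspace when $q\ge2$, nor for simple leading eigenvalues and their eigenvectors when $q\ge4$.

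The results concern the exact minimizer of (1), not the output of an approximate algorithm. We have not determined the rate when (C4) fails, or in the exceptional case of Theorem 4(b).

## Appendix A. Proofs

Besides the law of large numbers and the central limit theorem in separable Hilbert spaces, we use the following results.

**(T1)** On a separable metric space, weak convergence of probability measures implies uniform convergence of integrals over any uniformly bounded, uniformly Lipschitz class. Empirical measures converge weakly almost surely (Dudley, 2002, Theorems 11.3.3 and 11.4.1).

**(T2)** Let finite measures $\nu_n$ converge weakly to $\nu$ on a separable metric space. Let $\mathcal F$ be equicontinuous at each point, with a continuous envelope $F$ such that $\nu_nF\to\nu F<\infty$. Then $\sup_{f\in\mathcal F}|\nu_nf-\nu f|\to0$ (Ranga Rao, 1962).

**(T3)** Let $\chi$ be a square integrable function with values in a separable Hilbert space. If $\phi$ is measurable and each $\phi(x,\cdot)$ is 1-Lipschitz and vanishes at $0$, then

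$$E\sup_{\|\zeta\|\le\delta}\big|(P_n-P)\,\phi(\cdot,\langle\zeta,\chi(\cdot)\rangle)\big|\le4\delta\,(P\|\chi\|^2/n)^{1/2}.$$

This follows from symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) and the Cauchy–Schwarz inequality.

**(T4)** For any real measurable $L$, $\sup_rP_n(L\ge r)/P(L\ge r)=O_P(1)$, with the convention $0/0=0$ (Daniels, 1945).

The letter $C$ denotes a finite constant that may change from line to line.

**Proof of Lemma 1:** For every trimming function $\tau$ and every $t\geq 0$,

$$P(\tau D)=(1-\alpha)t-P[\tau(t-D)]\ge(1-\alpha)t-P(t-D)_+ .$$

Equality holds if and only if $I_{\{D<t\}}\le\tau\le I_{\{D\le t\}}$ a.e. Such a trimming function exists if and only if $t$ is a quantile. □

**Proof of Lemma 2:** For $t\le T$, the functions $(t-D_h)_+$ are bounded by $T$ and are $2\sqrt T$-Lipschitz. So (a) follows from (T1).

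Choose $\varepsilon,r>0$ with $P(\|x\|<r)>\max(\alpha,1-\alpha)+\varepsilon$. The same inequality holds for $(P_n,\alpha_n)$ when $n$ is large. Every trimming function keeps mass at least $\varepsilon$ in this ball, and on the ball

$$(\|o_h\|-r)_+^2\le D_h\le(\|o_h\|+r)^2 .$$

The lower bound gives (b). The upper bound shows that all quantiles of $D_h$ are at most $(\|o_h\|+r)^2$. Hence (c) follows from (a) and Lemma 1. □

**Proof of Proposition 1:** By Lemma 1, $\inf Q<\infty$. It suffices to show that every minimizing sequence $(h_n)$ has a subsequence along which $\operatorname{dist}(h_n,h_n^*)\to0$ for some solutions $h_n^*$.

By Lemma 2(b), $o_n=o_{h_n}$ is bounded. Let $e_{n1},\dots,e_{nd}$ be an orthonormal basis of the direction space of $h_n$. Pass to a subsequence along which $\|o_n\|$ converges, and $o_n\to o$ and $e_{ni}\to e_i$ weakly. For every $x$,

$$\Pr\nolimits_{h_n}(x)=o_n+\sum_i\langle x,e_{ni}\rangle e_{ni}\ \to\ \pi(x):=o+\sum_i\langle x,e_i\rangle e_i\quad\text{weakly}.$$

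Also, $D_{h_n}(x)=\|x\|^2-\sum_i\langle x,e_{ni}\rangle^2-2\langle x,o_n\rangle+\|o_n\|^2$ converges to some $D(x)$. Expanding the square gives

$$D(x)=\|x-\pi(x)\|^2+\lim_n\|\Pr\nolimits_{h_n}(x)-\pi(x)\|^2. \tag{A.1}$$

Let $\tau$ be an optimal trimming function for $D$, and let $t$ be a quantile of $D$. By Lemma 1 and bounded convergence, $P(\tau D)=\lim_nM(h_n,t)\le\inf Q$. The range of $\pi$ lies in a member of $\mathcal A_d$, so

$$\inf Q\le\int\tau(x)\|x-\pi(x)\|^2dP(x)\le P(\tau D)\le\inf Q .$$

By (A.1), the measure $\tau\,dP$ is therefore carried by the set $F$ of points $x$ for which $\Pr_{h_n}(x)\to\pi(x)$ in norm.

Let $h'$ be the affine hull of $\pi(F)$, of dimension $k\le d$. Any $h\in\mathcal A_d$ containing $h'$ satisfies $D_h(x)\le\|x-\pi(x)\|^2$ on $F$, and is thus a solution.

Choose $x^0,\dots,x^k\in F$ whose images under $\pi$ are affinely independent. Apply the Gram–Schmidt process to the vectors $\Pr_{h_n}(x^i)-\Pr_{h_n}(x^0)$. This gives orthonormal vectors $f_{n1},\dots,f_{nk}$ that converge in norm to a basis $f_1,\dots,f_k$ of the direction space of $h'$. Complete them to an orthonormal basis $f_{n1},\dots,f_{nd}$ of the direction space of $h_n$, and put

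$$h_n^*=\pi(x^0)+\operatorname{span}(f_1,\dots,f_k,f_{n,k+1},\dots,f_{nd}).$$

Its spanning vectors differ by $o(1)$ from the orthonormal system $(f_{ni})$, and $\Pr_{h_n}(x^0)\to\pi(x^0)$. Hence $h_n^*$ has dimension $d$ for large $n$, and $\operatorname{dist}(h_n,h_n^*)\to0$. Since $h_n^*\supset h'$, it is a solution. □

**Proof of Theorems 1 and 2:** By Lemma 2(c), $\limsup Q_n(h_n)\le Q(h)$ for every fixed $h$. By Lemma 2(b), $o_{h_n}$ is then bounded, and (c) gives $Q_n(h_n)-Q(h_n)\to0$. So both $Q_n(h_n)$ and $Q(h_n)$ tend to $\inf Q$. Proposition 1 yields Theorem 1, and Theorem 2 follows by (T1). □

**Proof of Lemma 3:** Write $\zeta=(\theta,\Delta)$ and $\delta=\|\zeta\|\le1$. Put $z=t_0-\|y\|^2$ and $r_1^2=t_0+\eta$, so that $S\cup N=\{\|y\|<r_1\}$. Let $L=\|\tilde u\|/(1+\|y\|)$. By (C2) and (C3),

$$P(\|\tilde u\|^2I_{S\cup N})<\infty,\qquad P(z=0)=0,\qquad P(L\ge r)=o(r^{-2}). \tag{A.2}$$

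*1. Decomposition of the loss.* With $e=y-\theta\tilde u$, minimizing over the points of $h_\theta$ gives

$$D_{h_\theta}=\langle e,(\mathrm{Id}+BB^*)^{-1}e\rangle=\|e\|^2-\langle B^*e,(\mathrm{Id}+B^*B)^{-1}B^*e\rangle .$$

In particular, $D_{h_\theta}\ge\|e\|^2/(1+\delta^2)$. Define $w$ by $t_0+\Delta-D_{h_\theta}=z+w$, and put

$$\chi=(2\xi,1),\qquad w_1=\langle\zeta,\chi\rangle=\Delta+2\langle\theta,\xi\rangle,\qquad w_2=\|B^*y\|^2-\|\theta\tilde u\|^2 .$$

There is a constant $C_1$ such that $\|\chi\|\le C_1\|\tilde u\|$ on $S\cup N$ and, at points of $S\cup N$ with $\delta\|\tilde u\|\le1$,

$$|w|\le C_1\delta\|\tilde u\|,\qquad|w-w_1|\le C\delta^2\|\tilde u\|^2,\qquad|w-w_1-w_2|\le C\delta^3\|\tilde u\|. \tag{A.3}$$

Let $R(z,w)=(z+w)_+-z_+-wI_{\{z>0\}}$. This function is positively homogeneous and 1-Lipschitz in $w$, and

$$0\le R(z,w)\le(|w|-|z|)_+,\qquad\int_{\mathbb R}R(z,w)\,dz=w^2/2 .$$

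Define the error $\mathcal E_\zeta$ by

$$(z+w)_+-z_+=(w_1+w_2)I_S+R(z,w_1)I_N+\mathcal E_\zeta . \tag{A.4}$$

*2. The error term.* Fix $0<c<\min(1,r_1)$ with $C_1c<\eta$ and $(r_1-c)^2/(1+c^2)>t_0+c$. There are four cases.

- Let $\delta\|\tilde u\|\le c$ and $\|y\|\ge r_1$. Then $D_{h_\theta}>t_0+\Delta$, and every term of (A.4) vanishes.
- Let $\delta\|\tilde u\|\le c$ and $\|y\|<r_1$. Then $R(z,w)$ and $R(z,w_1)$ vanish unless $|z|\le C_1\delta\|\tilde u\|$, which forces $x\in N$. So $\mathcal E_\zeta=(w-w_1-w_2)I_S+R(z,w)-R(z,w_1)$, and (A.3) applies.
- Let $\delta\|\tilde u\|>c$ and $\|y\|<r_1$. The left side of (A.4) is bounded by $t_0+1$, so all terms are at most $C\delta^2\|\tilde u\|^2$ in absolute value.
- Let $\delta\|\tilde u\|>c$ and $\|y\|\ge r_1$. Then $\mathcal E_\zeta=(z+w)_+\le t_0+1$. It vanishes unless $\|e\|^2\le2(t_0+1)$, in which case $1+\|y\|\le C\delta\|\tilde u\|$.

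Thus, for some $c'>0$,

$$|\mathcal E_\zeta|\le C\delta^2\|\tilde u\|^2I_{S\cup N}\big(\delta+I_{\{|z|\le C_1\delta\|\tilde u\|\}}+I_{\{\delta\|\tilde u\|>c\}}\big)+CI_{\{L\ge c'/\delta\}} .$$

After division by $\delta^2$, the first term is nondecreasing in $\delta$. Its expectation at $\delta=\varepsilon_n$ tends to zero by (A.2) and dominated convergence. For the second term, (T4) and (A.2) give

$$\sup_{0<\delta\le\varepsilon_n}\delta^{-2}P_n(L\ge c'/\delta)=o_P(1).$$

Hence $P_n\mathcal E_\zeta=o_P(1)\|\zeta\|^2$ uniformly.

*3. Fluctuations.* The law of large numbers for $(\tilde u\otimes\tilde u)I_S$ and $(y\otimes y)I_S$ gives $(P_n-P)(w_2I_S)=o_P(1)\|\zeta\|^2$ uniformly.

For $\rho>0$, put $N_\rho=N\cap\{|z|\le C_1\rho\|\tilde u\|\}$ and $\beta(\rho)^2=P(\|\chi\|^2I_{N_\rho})$. By (A.2), $\beta(\rho)\downarrow0$ as $\rho\downarrow0$. If $\|\zeta\|\le\rho$, then $R(z,w_1)I_N=R(z,\langle\zeta,\chi I_{N_\rho}\rangle)$. So (T3) gives

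$$E\sup_{\|\zeta\|\le\rho}\big|(P_n-P)[R(z,w_1)I_N]\big|\le4\rho\,\beta(\rho)\,n^{-1/2}.$$

We may assume $\varepsilon_n\ge n^{-1/2}$. Let $\rho_j=2^jn^{-1/2}$ for $j\ge0$. For each $\|\zeta\|\le\varepsilon_n$ there is a $j$ with $\|\zeta\|\le\rho_j\le2\varepsilon_n$ and $\rho_j^2\le4(\|\zeta\|^2+n^{-1})$. Summing over $j$,

$$E\sup_{\|\zeta\|\le\varepsilon_n}\frac{|(P_n-P)[R(z,w_1)I_N]|}{\|\zeta\|^2+n^{-1}}\le16\,\beta(2\varepsilon_n)\sum_{j\ge0}2^{-j}\to0 .$$

*4. The boundary term.* Write $\zeta=\delta\zeta'$ with $\|\zeta'\|=1$, and set $\omega_s=0$ for $|s-t_0|\ge\eta$. By (C2) and homogeneity,

$$\delta^{-2}P[R(z,w_1)I_N]=\int_{\mathbb R}\int R(z',\langle\zeta',\chi\rangle)\,d\omega_{t_0-\delta z'}\,dz' .$$

For fixed $z'$, the inner integrands form an equicontinuous class with envelope $\|\chi\|$, which is uniformly integrable under the $\omega_s$. By (T2), as $\delta\to0$ the inner integral converges, uniformly in $\zeta'$, to the same integral with respect to $\omega$. It is bounded by $\int_{|z'|}^\infty\Omega(r/C_1)\,dr$, which is integrable in $z'$ by (C2). Dominated convergence and Fubini's theorem now give

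$$P[R(z,w_1)I_N]=\tfrac12\int w_1^2\,d\omega+o(\|\zeta\|^2).$$

Finally, the left side in Lemma 3 equals $(1-\alpha_n)\Delta-P_n[(z+w)_+-z_+]$, and $|(\alpha_n-\alpha)\Delta|\le n^{-1/2}(\Delta^2+n^{-1})$. Inserting (A.4) and Steps 2–4 proves the lemma. □

**Proof of Theorem 3:** Let $A_0$ be the operator with quadratic form $P(\|\theta\tilde u\|^2I_S)$. By (3), $A_0-A$ is nonnegative and has finite trace. By (C4), the matrix $P[(\tilde u\otimes\tilde u)I_S]$ is therefore positive definite, so $A_0$ is invertible. Thus $A$ is an injective compact perturbation of an invertible operator, and it is invertible by the Fredholm alternative. Being nonnegative, it satisfies $\langle\theta,A\theta\rangle\ge c_0\|\theta\|^2$ for some $c_0>0$.

Since $I_S$ is a trimming function,

$$P(I_SD_{h_\theta})\ge Q(h_\theta)\ge Q(h_0)=P(I_SD_{h_0}).$$

The left side equals $P(I_SD_{h_0})-2\langle\theta,P(\xi I_S)\rangle+O(\|\theta\|^2)$. Hence $P(\xi I_S)=0$ and $P\psi=0$. By (C3), $P\|\psi\|^2<\infty$.

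Change variables to $\sigma=\Delta+2\langle\theta,\bar\xi\rangle$, and let $m_n(\theta,\sigma)$ be the left side in Lemma 3. Put

$$\theta^*=A^{-1}P_n\psi,\qquad\sigma^*=\frac{1-\alpha-P_n(S)}{|\omega|}.$$

Both are $O_P(n^{-1/2})$. Completing squares in Lemma 3 gives

$$\begin{aligned}m_n(\theta,\sigma)={}&c_n+\langle\theta-\theta^*,A(\theta-\theta^*)\rangle-\tfrac12|\omega|(\sigma-\sigma^*)^2\\&+o_P(1)\{\|\theta-\theta^*\|^2+(\sigma-\sigma^*)^2+n^{-1}\},\end{aligned} \tag{A.5}$$

where $c_n=O_P(n^{-1})$ does not depend on $(\theta,\sigma)$. Since $\varepsilon_n$ was arbitrary, (A.5) applies to all random arguments that tend to zero in probability.

Suppose that $\theta_n\to0$ in probability. By Lemma 2(a) and bounded convergence, the concave functions $M_n(h_{\theta_n},\cdot)$ converge pointwise in probability to $M(h_0,\cdot)$, whose only maximizer is $t_0$. Their maximizers therefore tend to $t_0$. In particular, maximizers $\tilde\sigma$ of $m_n(\theta^*,\cdot)$ and $\hat\sigma$ of $m_n(\hat\theta_n,\cdot)$ tend to zero in probability.

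Optimality of $\hat\theta_n$ gives

$$m_n(\hat\theta_n,\sigma^*)\le m_n(\hat\theta_n,\hat\sigma)\le m_n(\theta^*,\tilde\sigma). \tag{A.6}$$

Applying (A.5) to the outer terms, we get

$$\{c_0-o_P(1)\}\|\hat\theta_n-\theta^*\|^2+\{\tfrac12|\omega|-o_P(1)\}(\tilde\sigma-\sigma^*)^2\le o_P(n^{-1}).$$

This proves the first part of (4). The first inequality in (A.6) then yields

$$\hat\sigma=\sigma^*+o_P(n^{-1/2}). \tag{A.7}$$

It follows that $(1-\alpha_n)\hat V_n=M_n(h_0,t_0)+O_P(n^{-1})$, which gives the second part of (4). The central limit theorem in $\Theta$ completes the proof. □

**Proof of Lemma 4:** We first establish the following property.

$(*)$ Among any $q$ distinct coordinates of $Z$, condition one of them on the others, and also on $W$ if $p=\infty$. Its conditional density is symmetric, nonincreasing on $(0,\infty)$, and strictly decreasing there wherever it is positive.

For $p=\infty$ the conditional law is normal. For $p<\infty$, the $q$ coordinates have density $g_q(\|z\|^2)$, where $g_q(s)=\int_{\mathbb R^d}g(s+\|u\|^2)\,du$ is finite and nonincreasing on $(0,\infty)$. If $g_q(s)=g_q(s')$ with $s<s'$, then $g(s+r)=g(s'+r)$ for almost all $r>0$. Since $g$ tends to zero at infinity, it then vanishes on $(s,\infty)$, and $g_q(s)=0$. This proves $(*)$.

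Let $T$ have a density as in $(*)$, and let $a\ne0$. Then $P(|T-a|<r)\le P(|T|<r)$, strictly for $0<r<|a|/2$. Integration gives

$$E(c-(T-a)^2)_+\le E(c-T^2)_+,\quad\text{strictly if }c>0. \tag{A.8}$$

Now fix $h\in\mathcal A_d$. Compress $\Sigma=\sum_k\lambda_kv_k\otimes v_k$ to the orthogonal complement of the direction space of $h$, and let $\nu_1\ge\nu_2\ge\dots$ be the $q$ eigenvalues of the compression. The min–max principle gives $\nu_k\ge\lambda_{d+k}$. If equality holds for all $k$, comparison of traces gives

$$\sum_k\lambda_k\|\Pi_hv_k\|^2=\lambda_1+\dots+\lambda_d .$$

The weights $\|\Pi_hv_k\|^2$ lie in $[0,1]$ and sum to $d$, so the eigenvalue gap then forces $\Pi_h=\Pi_{h_0}$.

Let $a_k$ be the coordinates of $o_h$ in an eigenbasis of the compression. By sphericity, $D_h(X)$ has the law of $\sum_{k\le q}(\sqrt{\nu_k}Z_k-a_k)^2$. With $t_0$ a quantile of $D_{h_0}$, we claim that

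$$P(t_0-D_h)_+\le E\Big(t_0-\sum_{k\le q}\nu_kZ_k^2\Big)_+\le E\Big(t_0-\sum_{k\le q}\lambda_{d+k}Z_k^2\Big)_+=P(t_0-D_{h_0})_+ .$$

For the first inequality, set the $a_k$ to zero one at a time, using (A.8) conditionally, and pass to the limit if $q=\infty$. The second follows from $\nu_k\ge\lambda_{d+k}$. It is strict unless $\Pi_h=\Pi_{h_0}$, because $P(D_{h_0}<t_0)=1-\alpha>0$. If $\Pi_h=\Pi_{h_0}$ and some $a_k\ne0$, remove that $a_k$ last; then (A.8) makes the first inequality strict.

For $h\ne h_0$ we conclude that $Q(h)\ge M(h,t_0)>M(h_0,t_0)=Q(h_0)$. □

**Proof of Lemma 5:** Take $\eta=t_0/2$.

*1. The case $p<\infty$.* The density of $\|Z\|$ is proportional to $r^{p-1}g(r^2)$. For any $b,m\ge0$, polar coordinates in $\mathbb R^d$ therefore show that

$$\int_{z\in\mathbb R^d,\ \|z\|>1}\|z\|^mg(\|z\|^2+b)\,dz<\infty\iff E\|X\|^{(m-q)_+}<\infty . \tag{A.9}$$

Put $z_i=u_i/\sqrt{\lambda_i}$ for $i\le d$. The density of $X$ is $f(u,y)=c_f\,g(\|z\|^2+\sum_{j>d}x_j^2/\lambda_j)$ for a constant $c_f$. On $S$ it lies between $c_f\,g(\|z\|^2+t_0/\lambda_p)$ and $c_f\,g(\|z\|^2)$. By (A.9), the lower bound proves (b), and the upper bound gives $P(\|\tilde u\|^kI_S)<\infty$ under the hypothesis of (a).

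With $\vartheta$ ranging over the unit sphere of $\mathbb R^q$ (with counting measure if $q=1$), define

$$\int F\,d\omega_s=\tfrac12s^{q/2-1}\iint (Ff)(u,\sqrt s\,\vartheta)\,du\,d\vartheta .$$

These measures disintegrate $P$ and are invariant under sign changes. On $N$ we have $f\le\bar f(u):=c_f\,g(\|z\|^2+t_0/(2\lambda_{d+1}))$, and $\int\|\tilde u\|^k\bar f(u)\,du<\infty$ by (A.9). This gives the moment bound on $\omega_s$ and the condition on $\Omega$. Since $g$ has at most countably many discontinuities, dominated convergence gives weak continuity at $t_0$. Also $\omega\ne0$, because $f(u,\sqrt s\,\vartheta)$ is nonincreasing in $s$ and $P(S^c)>0$.

Integrating over $\|y\|<\|u\|/r$, we find, for some $c>0$,

$$P\big(\|U\|>r(1+\|Y\|)\big)\le C\int_{\|z\|>cr}(\|z\|/r)^q\,g(\|z\|^2)\,dz .$$

On this domain the exponent $q$ may be replaced by $m=\max(q,2)$, at the cost of a constant. By (A.9) the bound is $o(r^{-m})$, which proves (C3).

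*2. The case $p=\infty$.* Write $U=W\Gamma_0$ and $Y=W(\Gamma_1+\Gamma_2)$. Here $\Gamma_0,\Gamma_1,\Gamma_2$ are independent Gaussian elements, with $\Gamma_1$ in $\operatorname{span}(v_{d+1},v_{d+2})$ and $\Gamma_2$ in the closed span of the later basis vectors. Four coordinates of $\Gamma_2$ have a bounded joint density, so $P(\|\Gamma_2\|\le\varepsilon)\le C\varepsilon^4$. Hence

$$E[\|U\|^4I_S(X)]\le Ct_0^2E\|\Gamma_0\|^4,\qquad P(\|U\|>r\|Y\|)\le Cr^{-4}E\|\Gamma_0\|^4 .$$

This gives (C3) and the required moment on $S$.

Condition on $W$. Let $f_W$ be the planar density of $W\Gamma_1$, and put $\rho^2=s-W^2\|\Gamma_2\|^2$. Polar coordinates in that plane disintegrate the conditional law of $X$ into the measures

$$\int F\,d\omega_s^W=\tfrac12E\Big[I_{\{\rho^2>0\}}\int F(W\Gamma_0,\rho\vartheta+W\Gamma_2)f_W(\rho\vartheta)\,d\vartheta\ \Big|\ W\Big],$$

where $\vartheta$ ranges over the unit circle. They are invariant under sign changes. They are weakly continuous at $t_0$, since $\|\Gamma_2\|$ has no atoms. They are nonzero, since $\Gamma_2$ charges every ball centered at zero.

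Both $W^2f_W(\rho\vartheta)$ and $\rho^2f_W(\rho\vartheta)$ are bounded by a constant. The first bound gives

$$\omega_s^W(\mathbb H)\le CW^{-2}P(W^2\|\Gamma_2\|^2<s\mid W)\le CW^{-6}.$$

Since $s=\rho^2+W^2\|\Gamma_2\|^2$, the two together give $s\,\omega_s^W(\mathbb H)\le C(1+E\|\Gamma_2\|^2)$. So $\omega_s^W(\mathbb H)\le C\min(1,W^{-4})$ for $|s-t_0|<\eta$.

By dominated convergence, $\omega_s=E\,\omega_s^W$ is weakly continuous at $t_0$. By independence,

$$\Omega(r)\le CE\big[\min(1,W^{-4})\,I_{\{1+W^2\|\Gamma_0\|^2>r^2\}}\big].$$

Thus $\Omega$ is bounded and $\int_0^\infty r^3\Omega(r)\,dr<\infty$, which gives the remaining assertions. □

**Proof of Theorem 4:** (a) Lemmas 4 and 5 give (C1)–(C3). Invariance under sign changes shows that $\bar\xi=0$, that the coordinates of $\xi I_S$ are uncorrelated, and that $A$ is diagonal. The entry of $A$ for $a_j$ is $J_j$, and its entry for $B_{ji}$ is

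$$A_{ji}=P(x_i^2I_S)-2\int x_i^2x_j^2\,d\omega-\lambda_j\kappa_j .$$

For $\varepsilon<\eta$, let $\varphi_\varepsilon$ be a nonincreasing $C^1$ function equal to $1$ on $(-\infty,t_0]$ and to $0$ on $[t_0+\varepsilon,\infty)$. By (C2), $\|\tilde u\|^2$ is uniformly integrable under the $\omega_s$. Hence, as $\varepsilon\to0$,

$$P[F\,\varphi_\varepsilon'(\|y\|^2)]\to-\int F\,d\omega\qquad\text{for }F=x_j^2\text{ and }F=x_i^2x_j^2 . \tag{A.10}$$

The law of $Z$ is invariant under rotations of the $(Z_i,Z_j)$ plane. The angular derivative of $Z_iZ_j\varphi_\varepsilon(\|Y\|^2)$ in that plane is

$$(Z_i^2-Z_j^2)\,\varphi_\varepsilon(\|Y\|^2)+2\lambda_jZ_i^2Z_j^2\,\varphi_\varepsilon'(\|Y\|^2).$$

It is integrable by (A.2) and averages to zero on each circle, so it has mean zero. Multiplying by $\lambda_i$ and using (A.10), we obtain

$$P(x_i^2I_S)-2\int x_i^2x_j^2\,d\omega=\lambda_i\kappa_j .$$

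Thus $A_{ji}=\kappa_j(\lambda_i-\lambda_j)>0$.

For $J_j$, write $Y_j=\langle Y,v_j\rangle$ and $T=\|Y\|^2-Y_j^2$. Condition on the other coordinates of $Y$, and on $W$ if $p=\infty$. By $(*)$, the conditional law of $Y_j$ is a mixture of uniform laws on intervals $[-b,b]$, and the mixing measure $\gamma$ charges every interval $(0,r)$. Integrating the derivative of $y_j\varphi_\varepsilon(y_j^2+T)$ over these intervals gives

$$E\big[\varphi_\varepsilon(\|Y\|^2)+2Y_j^2\varphi_\varepsilon'(\|Y\|^2)\big]=E\int\varphi_\varepsilon(b^2+T)\,\gamma(db)\ge E\,\gamma\{b:b^2+T<t_0\}.$$

The last quantity is positive and does not depend on $\varepsilon$. By (A.10) the left side tends to $J_j$, so $J_j>0$. Hence (C4) holds, and Theorem 3 gives the assertions.

(b) By Lemma 5(b), $F=x_ix_pI_S$ has a symmetric law with infinite variance. Put $F_K=FI_{\{|F|\le K\}}$. By symmetry, for every $r>0$,

$$P(\sqrt nP_nF>r)\ge\tfrac12P(\sqrt nP_nF_K>r).$$

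Letting $n\to\infty$ and then $K\to\infty$, the right side tends to $1/4$. So $\sqrt nP_nF$ is not bounded in probability, which proves (b). □

**Proof of Theorem 5:** Theorem 4(a) applies, and so does Lemma 5(a) with $k=4$. We use the notation of the proof of Lemma 3. Let $\hat\tau$ indicate the retained observations, and let $t_0+\hat\Delta$ be the largest value of $D_{\hat h_n}$ among them. This value is a sample quantile. Put $\hat\zeta=(\hat\theta_n,\hat\Delta)$. Since $\bar\xi=0$, (4) and (A.7) show that $\sqrt n\,\hat\zeta$ converges in distribution, with

$$\hat\Delta=\{1-\alpha-P_n(S)\}/|\omega|+o_P(n^{-1/2}).$$

*1. Trimmed averages.* Let $F$ be a continuous function of $u$ with $|F|\le C\|\tilde u\|^2$. We claim that

$$P_n[(\hat\tau-I_S)F]=\int F\,\langle\hat\zeta,\chi\rangle\,d\omega+o_P(n^{-1/2}). \tag{A.11}$$

By linearity we may assume $F\ge0$. Let $b$ be a continuous function with $|b|\le C\|\tilde u\|$ on $N$, and put

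$$K_n=FI_N\big(I_{\{z+b/\sqrt n>0\}}-I_{\{z>0\}}\big).$$

The variance of $\sqrt nP_nK_n$ is at most $PK_n^2$, which tends to zero by dominated convergence. Its mean is

$$\int_{\mathbb R}\int F\,\big(I_{\{z'+b>0\}}-I_{\{z'>0\}}\big)\,d\omega_{t_0-z'/\sqrt n}\,dz' .$$

The fourth moments of $\|\tilde u\|$ under the $\omega_s$ are bounded, so the inner integral is at most $C\min(1,z'^{-2})$ in absolute value. For all but countably many $z'$, it converges to the same integral with respect to $\omega$. Therefore

$$\sqrt nP_nK_n\to\int Fb\,d\omega\quad\text{in probability}. \tag{A.12}$$

By (A.2), $\max_{l\le n}L(X_l)=o_P(\sqrt n)$, so $\|\hat\zeta\|\max_{l\le n}L(X_l)=o_P(1)$. With probability tending to one, every observation with $\|y\|\ge r_1$ is then trimmed and, by (A.3), every observation in $S\setminus N$ is retained. Moreover, (A.3) gives $\sqrt n\,|w-w_1|\le o_P(1)\|\tilde u\|$ uniformly over the observations in $N$, where $w$ and $w_1$ are evaluated at $\hat\zeta$.

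Fix $\zeta$ and $\varepsilon>0$, and put $b_\pm=\langle\zeta,\chi\rangle\pm2C_1\varepsilon\|\tilde u\|$. On the event $\|\sqrt n\,\hat\zeta-\zeta\|<\varepsilon$, apart from a set of vanishing probability, all observations in $N$ satisfy $b_-<\sqrt n\,w<b_+$. For them,

$$I_{\{z+b_-/\sqrt n>0\}}\le\hat\tau\le I_{\{z+b_+/\sqrt n>0\}} .$$

By (A.12), the two sides of (A.11) then differ by at most $\{C\varepsilon+o_P(1)\}/\sqrt n$, with $C$ independent of $\zeta$ and $\varepsilon$. By tightness, finitely many such balls contain $\sqrt n\,\hat\zeta$ with probability arbitrarily close to one. This proves (A.11).

By symmetry, $\int F\xi\,d\omega=0$. With $\bar F=|\omega|^{-1}\int F\,d\omega$, (A.11) becomes

$$P_n(\hat\tau F)-P(I_SF)=(P_n-P)[(F-\bar F)I_S]+o_P(n^{-1/2}).$$

Write $C_n$ in blocks according to $(u,y)$. Taking $F=x_k$ and $F=x_kx_l$ with $k,l\le d$, we get

$$(C_{uu})_{kl}=\Lambda_k\delta_{kl}+\frac{(P_n-P)[(x_kx_l-b_k\delta_{kl})I_S]}{1-\alpha}+o_P(n^{-1/2}), \tag{A.13}$$

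where $\delta_{kl}$ is the Kronecker symbol. The retained observations have $\|y\|<r_1$ with probability tending to one, so also $\|C_n\|=O_P(1)$.

*2. Eigenvalues and eigenvectors.* The subspace $\hat h_n$ is a least squares fit to the retained observations. Its direction space, the graph of $\hat B_n$, is thus invariant under $C_n$ and carries its $d$ largest eigenvalues. Put $K=C_{uu}+C_{uy}\hat B_n$. Invariance means that

$$C_n(v,\hat B_nv)=(Kv,\hat B_nKv)\qquad\text{for all }v\in\mathbb R^d .$$

Hence $C_{yu}=\hat B_nK-C_{yy}\hat B_n=O_P(n^{-1/2})$, and $K=C_{uu}+O_P(n^{-1})$.

By symmetry $\kappa_1=\dots=\kappa_d$, so $\Lambda_i$ is a simple eigenvalue of the diagonal limit of $K$. First-order perturbation gives $\hat\Lambda_i=(C_{uu})_{ii}+O_P(n^{-1})$ and

$$\hat v_i=v_i+\sum_{j\le d,\ j\ne i}\frac{(C_{uu})_{ji}}{\Lambda_i-\Lambda_j}\,v_j+\hat B_nv_i+O_P(n^{-1}).$$

Inserting (A.13) and (5) yields both expansions. Their summands are centered and square integrable, because $P(\|\tilde u\|^4I_S)<\infty$ and $A^{-1}$ is bounded. The central limit theorem concludes the proof. □
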